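\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\numberwithin{equation}{section}
\newtheorem{assump}{Assumption}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{Direct Estimation of Differential Functional Graphs\\ Between Unobserved Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how two functional graphical models differ when their nodes are not observed. In electroencephalography (EEG), for example, each recorded curve is an unknown mixture of the sources whose connections are of interest. We show that two populations suffice to identify the differential graph between the sources, provided the changes are in general position. The sources may be non-Gaussian and arbitrarily dependent, and the mixing may be nonlinear. For graphs of maximum degree $d$, order $\sqrt d$ time points per curve are necessary and sufficient, whatever the numbers of sources and edges. For linearly mixed Gaussian processes, we give an estimator that recovers the graph exactly from a sample whose size is linear in the number of sources, and we show that this dependence is optimal. The estimator runs in polynomial time when the degree and the number of basis functions are bounded. A variant does so for every graph when the changes are linearly independent.
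\end{abstract}

\section{Introduction}

An undirected graphical model records which pairs of variables remain dependent given all the others. When two populations are compared, the main object is often the \emph{differential graph}, whose edges mark the interactions that differ. For Gaussian vectors it is the support of the difference between the precision matrices \cite{zhao2014}, and in general it is read from the likelihood ratio \cite{liu2014}. It can be sparse, and can be estimated directly, when both individual graphs are dense.

Zhao, Wang and Kolar \cite{zhao2019,zhao2022} brought this idea to functional graphical models \cite{qiao2019}, in which each node is a random curve. Their aim was to learn from EEG how brain connectivity differs between alcoholics and controls. Their method, FuDGE, treats each electrode as a node. An electrode, however, records an instantaneous mixture of many sources \cite{nolte2004}. Under dense mixing, one changed connection between two sources typically makes the differential graph of the electrodes complete.

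In this paper, we ask whether the differential graph of the sources can be recovered when the mixing is unknown. We keep the premise of direct estimation and impose no structure on either population, so neither one alone says anything about the mixing. For Gaussian vectors the answer is no, because a change of coordinates diagonalizes the difference of the precision matrices and erases every edge. For curves the answer is yes. The mixing is the same at all times, whereas each edge can change with its own temporal pattern.

We prove that the graph is identified up to relabeling under any smooth invertible mixing, and we determine which sources are identified with it. The number of time points needed has order $\sqrt d$, where $d$ is the maximum degree. For linear mixtures of $p$ Gaussian processes we recover the graph from order $p$ samples, even when it has order $p$ edges, and we prove that order $p$ samples are needed to find one edge.

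Our work draws on two literatures. Work on differential and functional graphs assumes that the nodes are observed \cite{zhao2022,tugnait2025}, or that each is observed through its own transformation \cite{tsai2022}. Work on source separation allows mixing across nodes but restricts the sources. They are taken to be uncorrelated or independent \cite{sobi,hyvarinen2017}, to have sparse dynamics \cite{haufe2010,lachapelle2026,li2024}, or to solve a stochastic differential equation whose diffusion coefficient shifts \cite{wang2026}. Other results use many populations. A latent Markov network with $s$ edges is identified from $2p+s+1$ of them in \cite{zhang2024}, and a linear causal model from order $\log p$ interventional ones in \cite{lee2026}.

The closest arguments are those of \cite{lachapelle2026,zhang2024}, together with the result of \cite{li2023} that a graph is determined by the congruence class of the space of all matrices supported on it. We borrow mixed derivatives across time from \cite{hyvarinen2017,lachapelle2026}. From \cite{lachapelle2026,zhang2024} we borrow the comparison of graphs along a nonzero diagonal of a Jacobian, and the description of the remaining ambiguity by nested neighborhoods. Those graph identification arguments need a family of matrices that spans one dimension for each edge. We show that $6d$ matrices suffice, however many edges there are, and we give stable algorithms for finding the graph from them.

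Section~\ref{sec:method} presents the model and our method for \textbf{La}tent \textbf{D}ifferential \textbf{G}raph \textbf{E}stimation (LaDGE). Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_j$, and $x_N$ is the restriction of $x$ to the indices in $N$. The orthogonal projection onto a subspace $L$ is $P_L$, and $P_L^\perp=I-P_L$. The distance between subspaces $L$ and $L'$ is $\|P_L-P_{L'}\|$. For a linear map $G$, we let $\ker_\eta G$ and $\ran_\eta G$ be its kernel and range after all singular values at most $\eta$ are set to zero. Spaces of matrices carry the Frobenius inner product.

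\section{Methodology}\label{sec:method}

\subsection{Latent differential graphical model}

Let $\mathcal T$ be a compact interval or a finite set of time points, and let $V=\{1,\dots,p\}$. The sources in the two populations, $Z^X$ and $Z^Y$, are random elements of $C(\mathcal T,\R^p)$ whose laws are equivalent and have full support. We assume that the log likelihood ratio
\[
\lambda=\log\big(dP_{Z^Y}/dP_{Z^X}\big)
\]
has a twice continuously Fr\'echet differentiable version. By full support, this version is unique. We observe
\begin{equation}\label{eq:model}
X(t)=f(Z^X(t)),\qquad Y(t)=f(Z^Y(t)),\qquad t\in\mathcal T,
\end{equation}
where $f$ is an unknown $C^2$ diffeomorphism of $\R^p$. The \emph{latent differential graph} is
\[
E=\{(j,l)\in V^2:\ D^2\lambda(z)[e_j\phi,e_l\psi]\ne0\text{ for some path }z\text{ and some }\phi,\psi\in C(\mathcal T)\}.
\]
Two distinct nodes are nonadjacent exactly when the likelihood ratio is a product of two factors, each free of one of the two curves. A loop $(j,j)$ records a change within one curve. We write $N(j)=\{l:(j,l)\in E\}$ and call $|N(j)|$ the degree of $j$. The size $|E|$ counts ordered pairs, including loops.

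In the \emph{Gaussian case}, $Z^X$ is a centered Gaussian process and
\[
\lambda(z)=\tfrac12\sum_{j,l}\langle z_j,\Delta_{jl}z_l\rangle+\text{constant},
\]
where $\Delta$ is a self-adjoint Hilbert--Schmidt operator on $L^2(\mathcal T)^p$. We use counting measure if $\mathcal T$ is finite. Then $\Delta$ is the difference of the precision operators and $E=\{(j,l):\Delta_{jl}\ne0\}$. Thus we compare precisions, as in \cite{zhao2014,zhao2022}, and not the conditional covariances used to define the graph in \cite{zhao2019}.

Every $C^2$ diffeomorphism $\tilde f$ gives an \emph{explanation} of the observed laws, with sources $\tilde f^{-1}(X)$ and $\tilde f^{-1}(Y)$ and its own differential graph $\tilde E$. Our task is to single out $E$ among these graphs.

\subsection{Edge signatures}

Fix $\phi_1,\dots,\phi_M\in C(\mathcal T)$ that are orthonormal in $L^2(\mathcal T)$, and let $k=M(M-1)/2$. Regard $z\in\R^p$ as a constant path. The \emph{signature} of the edge $(j,l)$ at $z$ is
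\[
\delta_{jl}=\big(D^2\lambda(z)[e_j\phi_a,e_l\phi_b]\big)_{1\le a<b\le M}\in\R^k.
\]
In the Gaussian case $\delta_{jl}=(\langle\phi_a,\Delta_{jl}\phi_b\rangle)_{a<b}$ for every $z$. Since only entries with $a<b$ are used, the symmetry of $D^2\lambda$ imposes no relation among the signatures. For $u,v\in\R^p$, define
\[
S(u,v)=\sum_{(j,l)\in E}u_jv_l\,\delta_{jl},\qquad
\omega(u,v)=\Big(\sum_{(j,l)\in E}u_j^2v_l^2\Big)^{1/2}.
\]
The quantity $\omega(u,v)$ vanishes exactly when no edge joins the supports of $u$ and $v$. When $k$ is much smaller than $|E|$, the vector $S(u,v)$ can also vanish through cancellation. These accidental zeros are the main difficulty, since another explanation could use them to hide edges.

\subsection{Latent differential graph estimation}

For estimation we take the Gaussian case with linear mixing $f(z)=Az$. Put $B=A^{-1}$. The observed difference of precisions is $\Gamma=(B^T\otimes I)\Delta(B\otimes I)$. Let $\Gamma^M$ be the $pM\times pM$ matrix of its coefficients with respect to $\phi_1,\dots,\phi_M$. Then
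\begin{equation}\label{eq:T}
T(x,y):=\big((x\otimes e_a)^T\Gamma^M(y\otimes e_b)\big)_{a<b}=S(Bx,By).
\end{equation}
Let $\Theta^X$ and $\Theta^Y$ be the precision matrices of the scores $(\langle X_j,\phi_a\rangle)_{j,a}$ and $(\langle Y_j,\phi_a\rangle)_{j,a}$. From $n$ independent copies of each process, form the sample second moment matrices $\hat\Sigma^X$ and $\hat\Sigma^Y$ of the scores. Define $\hat T$ by replacing $\Gamma^M$ in \eqref{eq:T} with $(\hat\Sigma^X)^{-1}-(\hat\Sigma^Y)^{-1}$.

We write $T(x)$ for the $p\times k$ matrix with rows $T(x,e_l)$, and similarly $S(u)$ and $\hat T(x)$. Errors are measured in the norm $\|T\|_*=\sup_{|x|=1}\|T(x)\|_F$.

\subsection{Algorithm for LaDGE}

If $x$ is the $j$th column of $A$, then $T(x)$ has rank at most $d$, and its range is spanned by the rows of $B$ indexed by $N(j)$. Algorithm~\ref{alg} lists the directions of low rank and discards those whose range is not spanned by rows of $B$. It then reads the graph from the inclusions among the remaining ranges. It never estimates the whole of $A$, which need not be identified.

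\begin{algorithm}[ht]
\caption{Latent differential graph estimation}\label{alg}
\textbf{Input:} $\hat T$, a scale $\tau$, a degree bound $d$ and a threshold $\eta$. Replace $\hat T$ by $\hat T/\tau$.
\begin{enumerate}[leftmargin=*]
\item \emph{Reduction.} Restrict both arguments of $\hat T$ to the orthogonal complement of $\ker_\eta(x\mapsto\hat T(x))$.
\item \emph{Candidates.} Take an $\eta^{16}$-net of the orthogonal projections on $\R^k$ of rank at most $d$. For each $P$ in it, add to a list $\mathcal C$ an $\eta^8$-net of the unit sphere of $\ker_{\eta^8}(x\mapsto\hat T(x)(I-P))$.
\item \emph{Screening.} For each $x\in\mathcal C$, let $\hat L=\ran_\eta\hat T(x)$. Keep $\hat L$ if, for every $x'\in\mathcal C$ with $\|P_{\hat L}^\perp\hat T(x')\|_F>\eta^2$, some $y\in\mathcal C$ satisfies
\[
|\hat T(x,y)|\le\eta^7\quad\text{and}\quad|\hat T(x',y)|\ge\eta^3.
\]
\item \emph{Assembly.} List the kept subspaces $\hat L_1,\hat L_2,\dots$ by nondecreasing dimension. Set
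\[
\hat F_i=\ker_\eta\big(x\mapsto P_{\hat L_i}^\perp\hat T(x)\big),\qquad
\mu_i=\dim\hat F_i-\sum_{m<i}\mu_m\,\mathbf 1\{\|P_{\hat L_i}^\perp P_{\hat L_m}\|\le\eta\}.
\]
Create $\mu_i$ nodes of type $i$. Join a node of type $i$ to a node of type $m$, possibly itself, if $\|P_{\hat L_i}P_{\hat F_m}\|>\eta$.
\end{enumerate}
\textbf{Output:} this graph $\hat E$, with isolated nodes added to make $p$ nodes.
\end{algorithm}

Step 2 is exponential in $d$. For differential graphs with hubs, Appendix~\ref{app:hubs} gives a \emph{hub variant} that replaces Steps 2 and 3 with linear systems and eigenvalue computations.

\section{Theoretical properties}\label{sec:theory}

Our assumptions concern only the difference between the populations.

\begin{assump}\label{as:degree}
Every node of $E$ has degree at most $d$, where $d\ge1$.
\end{assump}

\begin{assump}\label{as:sep}
The signatures are $\gamma$-separated for some $\gamma>0$, in the following sense.
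\begin{enumerate}[label=(\roman*)]
\item If $u$ and $v$ each have at most $3d$ nonzero entries, then $|S(u,v)|\ge\gamma\,\omega(u,v)$.
\item For each subspace $W\subseteq\R^k$ of dimension at most $2d$, there is a set $N_W$ of at most $3d$ nodes such that $\dist(S(u,e_l),W)\ge\gamma|u_{N(l)}|$ for all $l\notin N_W$ and all $u\in\R^p$.
\end{enumerate}
\end{assump}

Part (i) excludes cancellation among a few nodes. Part (ii) says that a small space of temporal patterns comes close to the changes at only a few nodes. It is a quantitative form of the subspace designs of \cite{guruswami2013}. Theorem~\ref{thm:generic} shows that both parts hold generically.

Let $\mathcal A$ be the set of $p\times p$ matrices $H$ with $H_{ji}=0$ unless $N(j)\subseteq N(i)$. It is an algebra containing the identity, so its invertible members form a group $\mathcal A^\times$.

\begin{Thm}\label{thm:ident}
In model \eqref{eq:model}, suppose that $\phi_a\phi_b\equiv0$ for $a\ne b$, that Assumption~\ref{as:degree} holds, and that Assumption~\ref{as:sep} holds at some $z\in\R^p$.
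\begin{enumerate}[label=(\roman*)]
\item Every explanation has $|\tilde E|\ge|E|$, with equality only if $\tilde E$ is isomorphic to $E$. If all degrees in $\tilde E$ are at most $2d$, then $\tilde E$ contains a relabeled copy of $E$.
\item Suppose that Assumption~\ref{as:sep} holds on a dense set of $z$, with $\gamma$ allowed to depend on $z$. If $|\tilde E|=|E|$, then after one relabeling the Jacobians of $f^{-1}\circ\tilde f$ and its inverse lie in $\mathcal A^\times$ everywhere. Conversely, $\tilde f=f\circ H$ has graph $E$ for every $H\in\mathcal A^\times$.
\end{enumerate}
\end{Thm}

By (i), two models that satisfy the assumptions and give the same observed laws have isomorphic differential graphs. By (ii), a source can be confused only with sources whose neighborhoods contain its own. If there are none, it is identified up to a monotone change of its values. The condition on the $\phi_a$ holds for bumps on disjoint windows, and for the indicators of the points of a finite $\mathcal T$.

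Call a family of signatures \emph{$\sigma$-independent} if $|\sum_e c_e\delta_e|\ge\sigma|c|$ for all coefficients $c$.

\begin{Thm}\label{thm:generic}
Fix a graph that satisfies Assumption~\ref{as:degree}.
\begin{enumerate}[label=(\roman*)]
\item If $M(M-1)\ge12d$, then Assumption~\ref{as:sep} holds for all arrays of signatures outside a proper algebraic subset of $\R^{k|E|}$.
\item If every family of at most $3d^2$ signatures is $\sigma$-independent, then Assumption~\ref{as:sep} holds with $\gamma=\sigma/\sqrt{3d}$.
\end{enumerate}
\end{Thm}

Thus any $M\ge\sqrt{12d}+1$ time points suffice for generic identification. Seven points, for instance, suffice for every graph of degree at most three on any number of sources.

For the finite sample result, define
\[
\theta=\max\{\|\Theta^X\|,\|\Theta^Y\|\},\qquad \nu=\|\Theta^X-\Theta^Y-\Gamma^M\|.
\]
Here $\nu$ is the bias from truncation. Lemma~\ref{lem:bias} bounds it by the part of $\Gamma$ outside the span of the $\phi_a$. In particular, $\nu=0$ when the kernels $\Delta_{jl}$ lie in the span of the $\phi_a\otimes\phi_b$, even if the curves are infinite dimensional. Running times count arithmetic operations, with standard matrix decompositions charged polynomial cost.

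\begin{Thm}\label{thm:est}
There is an absolute constant $c$ for which the following holds. Take the Gaussian case with linear mixing, and suppose that Assumption~\ref{as:degree} holds and that $|\delta_{jl}|\le\tau$ on $E$. For $\gamma$ as below, let
\[
\Lambda\ge\max\{2,d,\|A\|,\|A^{-1}\|,\tau/\gamma\},\qquad \eta=\Lambda^{-c},
\]
and suppose that $\|\hat T-T\|_*\le\eta^{16}\tau$.
\begin{enumerate}[label=(\roman*)]
\item If the signatures are $\gamma$-separated, then Algorithm~\ref{alg} returns a graph isomorphic to $E$ in time $\Lambda^{O(d^2+dM^2)}\,\mathrm{poly}(p)$.
\item If the family of all signatures is $\gamma$-independent and $\Lambda\ge|E|$, then the hub variant returns a graph isomorphic to $E$ in time $\mathrm{poly}(p,M)$, with probability at least $1-1/\Lambda$ over its own randomness.
\end{enumerate}
The required bound on $\|\hat T-T\|_*$ holds with probability at least $1-4e^{-pM}$ if
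\begin{equation}\label{eq:n}
\nu\le\frac{\eta^{16}\tau}{2\sqrt M}\qquad\text{and}\qquad
n\ge\max\Big\{25pM,\ 3600\,\Lambda^{32c}\,\frac{pM^2\theta^2}{\tau^2}\Big\}.
\end{equation}
\end{Thm}

For a given $\Lambda$, the error tolerated in (i) depends on neither $p$ nor $|E|$. As an example, draw the signatures independently from $N(0,\tau^2I/(4k))$, with $k$ a large multiple of $d^2\log p$. By \eqref{eq:DS} below and a union bound, with high probability they have norm at most $\tau$ and every $3d^2$ of them are $(\tau/4)$-independent. If $d$, $\|A\|$, $\|A^{-1}\|$ and $\theta/\tau$ are bounded and the bias is small, then order $p\log p$ samples and polynomial time suffice, even with order $p$ edges.

\section{Examples in which recovery is impossible}\label{sec:examples}

\subsection{Too few time points}

\begin{Prop}\label{prop:time}
Take the Gaussian case, and suppose that all $\Delta_{jl}$ lie in the span of the $\phi_a\otimes\phi_b$. This is automatic if $\mathcal T$ has $M$ points.
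\begin{enumerate}[label=(\roman*)]
\item If all $\Delta_{jl}$ are multiples of one symmetric kernel, as happens when $M=1$, then some explanation has $|\tilde E|\le|E|$ and no edge between distinct nodes.
\item If some node $j$ has more than $M^2$ neighbors $l\ne j$ with the same neighborhood, then some explanation has $\tilde E\subsetneq E$.
\end{enumerate}
\end{Prop}

Part (ii) applies to a star with $d>M^2$ leaves, whatever its kernels. The number of time points needed to identify all graphs of maximum degree $d$ generically therefore lies between $\sqrt d$ and $\sqrt{12d}+2$.

\subsection{Too few samples}

\begin{Prop}\label{prop:samples}
Let $p\ge2$, $M\ge4$ and $0<\tau\le\theta/8$. Consider the Gaussian models with orthogonal $A$, with $\nu=0$ and $\|\Theta^X\|,\|\Theta^Y\|\le\theta$, whose graph is either empty or one undirected edge with two orthogonal signatures of norm $\tau$. If $n\le p\theta^2/(768\tau^2)$, then every estimator of the graph errs with probability at least $1/4$ in one of these models.
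\end{Prop}

These models satisfy the conditions of Theorem~\ref{thm:est} with constant $\Lambda$. Hence the factor $p\theta^2/\tau^2$ in \eqref{eq:n} cannot be improved.

\section{Discussion}\label{sec:discussion}

Treating the data as curves changes what can be identified. With Gaussian vectors, unknown mixing destroys the differential graph. With a few time points per curve, two populations generically determine it, with no model for either population.

The results have limits. The mixing must be instantaneous, invertible and common to both populations. The finite sample theorem covers linear mixtures of Gaussian processes, while for nonlinear mixtures we prove only identification. The lower bound does not match \eqref{eq:n} in $M$ or $\Lambda$, and the thresholds in Algorithm~\ref{alg} were chosen for the proof and have not been tested on data. It remains open whether time polynomial in $d$ is possible when $M$ has order $\sqrt d$.

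\appendix

\section{Derivation of the algorithm}\label{app:alg}

This section proves parts (i) and (ii) of Theorem~\ref{thm:est}. Rescale so that $\tau=1$. In part (ii), Theorem~\ref{thm:generic}(ii) gives separation with constant $\gamma/\sqrt{3d}$.

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$ that does not depend on $c$, and $a\asymp b$ if also $b\lesssim a$. Finitely many such constants occur, and $c$ is chosen large compared with all of them. Thus $a\lesssim\eta b$ implies $a\le b/2$. A linear map is \emph{tame} if all its nonzero singular values are $\asymp1$. Lemma~\ref{lem:tame} shows that thresholding recovers the kernel, range and pseudoinverse of a tame map.

Write $\bar x=Bx$ and $b_l=B^Te_l$. For $N\subseteq V$, define
\[
J(N)=\{j:N(j)\subseteq N\},\quad L_N=\mathrm{span}\{b_l:l\in N\},\quad F_N=\{x:\bar x\text{ is supported in }J(N)\}.
\]
A vector is \emph{local} if it is supported in $J(N)$ for some $N$ with $|N|\le3d$.

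\subsection{Reduction}

By Lemma~\ref{lem:dist} with $N=\emptyset$, the map $x\mapsto T(x)$ is tame, and its rank is the number of nonisolated nodes. The subspace retained in Step 1 has that dimension. Let the columns of $Q$ be an orthonormal basis of it, and let $B'$ consist of the rows of $BQ$ indexed by nonisolated nodes. Then $T(Qx,Qy)=S(B'x,B'y)$ exactly.

The retained singular values are $\gtrsim1$, so $\|T(Qx)\|_F\gtrsim|x|$, and Lemma~\ref{lem:dist} gives $|B'x|\asymp|x|$. Restriction does not increase the error. We may therefore assume that there are no isolated nodes and that $\|B\|,\|B^{-1}\|\lesssim1$. In particular $|J(N)|\le d|N|$, so a local vector has at most $3d^2$ nonzero entries. If no nodes remain, the algorithm returns the empty graph, which is correct.

\subsection{Candidates and screening}

Let $a_j=B^{-1}e_j/|B^{-1}e_j|$. By \eqref{eq:row} below, $T(a_j)$ is tame with range $L_{N(j)}$.

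\medskip\noindent\textbf{Claim 1.} \emph{For each $j$, some $x_j\in\mathcal C$ has $|x_j-a_j|\lesssim\eta^8$. For each $x\in\mathcal C$, the vector $\bar x$ is within $\lesssim\eta^8$ of a local vector. Moreover, $|\mathcal C|\le\Lambda^{O(d^2+dk)}$.}

The row space of $T(a_j)$ has dimension at most $d$, so some $P$ in the net has $\|\hat T(a_j)(I-P)\|_F\lesssim\eta^{16}$. The component of $a_j$ orthogonal to the corresponding thresholded kernel then has norm $\lesssim\eta^{16}/\eta^8$. This gives $x_j$.

Now fix any $P$ in the net, and let $x$ be a unit vector in its thresholded kernel. Since $T(x)=B^TS(\bar x)$, we have $\|S(\bar x)(I-P)\|_F\lesssim\eta^8$. Assumption~\ref{as:sep}(ii), with $W$ the range of $P$, gives
\[
|\bar x_{V\setminus J(N_W)}|^2\le\sum_{l\notin N_W}|\bar x_{N(l)}|^2\lesssim\eta^{16}.
\]
This proves the second assertion. It also shows that $x\mapsto\bar x_{J(N_W)}$ is injective on the thresholded kernel, which therefore has dimension at most $3d^2$. Grids give nets of size $\Lambda^{O(dk)}$ for the projections and $\Lambda^{O(d^2)}$ for each sphere. This proves Claim 1, and with it the running time in part (i).

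\medskip
The function $\omega$ is the norm of a bilinear map, and $\omega(u,v)\le|u||v|$. Claim 1 and Lemma~\ref{lem:local} therefore give
\begin{equation}\label{eq:omega}
\omega(\bar x,\bar y)\lesssim|\hat T(x,y)|+\eta^8\qquad\text{for all }x,y\in\mathcal C.
\end{equation}

\noindent\textbf{Claim 2.} \emph{The subspace $\hat L=\ran_\eta\hat T(x_j)$ is within $\lesssim\eta^8$ of $L_{N(j)}$, and it is kept.}

The first assertion follows from Lemma~\ref{lem:tame}. Suppose that $x'\in\mathcal C$ has $\|P_{\hat L}^\perp\hat T(x')\|_F>\eta^2$. Then $\|P^\perp_{L_{N(j)}}T(x')\|_F\ge\eta^2/2$, so $|\bar x'_{V\setminus J(N(j))}|\gtrsim\eta^2$ by Lemma~\ref{lem:dist}. The vector $\bar x'$ is within $\lesssim\eta^8$ of one with at most $3d^2$ nonzero entries. Hence $|\bar x'_i|\gtrsim\eta^2$ for some $i\notin J(N(j))$.

Choose $l\in N(i)\setminus N(j)$. Then $T(a_j,a_l)=0$, while $|T(x',a_l)|\gtrsim\eta^2$ by \eqref{eq:row}. The candidate $y=x_l$ therefore has $|\hat T(x_j,y)|\lesssim\eta^8$ and $|\hat T(x',y)|\gtrsim\eta^2$, as Step 3 requires.

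\medskip\noindent\textbf{Claim 3.} \emph{Every kept subspace $\hat L=\ran_\eta\hat T(x)$ is within $\lesssim\eta^2$ of some $L_N$.}

Let $K=\{j:|\bar x_j|>\eta^3\}$ and $N=\bigcup_{j\in K}N(j)$. Claim 1 gives $|N|\le3d$ and $|\bar x_{V\setminus K}|\lesssim\eta^3$.

Fix $j\in K$. If $y\in\mathcal C$ has $|\hat T(x,y)|\le\eta^7$, then \eqref{eq:omega} gives
\[
|\bar y_{N(j)}|\le\omega(\bar x,\bar y)/|\bar x_j|\lesssim\eta^4,
\]
so $|\hat T(x_j,y)|<\eta^3$ by \eqref{eq:row}. Thus $x'=x_j$ has no witness $y$ in Step 3. Since $\hat L$ was kept, $\|P_{\hat L}^\perp\hat T(x_j)\|_F\le\eta^2$. Tameness of $T(a_j)$ then gives $\dist(b_l,\hat L)\lesssim\eta^2$ for all $l\in N(j)$. As $|N|\le3d$, every unit vector in $L_N$ is within $\lesssim\eta^2$ of $\hat L$.

Conversely, $K\subseteq J(N)$, so $\|P_{L_N}^\perp\hat T(x)\|\lesssim\eta^3$ by Lemma~\ref{lem:dist}. A unit vector in $\hat L$ equals $\hat T(x)w$ for some $w$ with $|w|\le1/\eta$, and so is within $\lesssim\eta^2$ of $L_N$. The two bounds prove Claim 3.

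\subsection{Assembly}\label{app:assembly}

We use only two properties of the list: each $\hat L_i$ is within $\lesssim\eta^2$ of some $L_{N_i}$, and every neighborhood $N(j)$ occurs among the $N_i$.

By Lemma~\ref{lem:dist}, the map $x\mapsto P^\perp_{L_{N_i}}T(x)$ is tame with kernel $F_{N_i}$. Hence $\hat F_i$ is within $\lesssim\eta^2$ of $F_{N_i}$. In particular, $\dim\hat L_i=|N_i|$ and $\dim\hat F_i=|J(N_i)|$. We have $\dist(b_l,L_N)\gtrsim1$ for $l\notin N$, and $\langle b_l,B^{-1}e_j\rangle=\mathbf 1\{l=j\}$. The exact versions of the two norms in Step 4 are therefore either zero or $\gtrsim1$, and
\[
\|P_{\hat L_i}^\perp P_{\hat L_m}\|\le\eta\iff N_m\subseteq N_i,\qquad
\|P_{\hat L_i}P_{\hat F_m}\|>\eta\iff N_i\cap J(N_m)\ne\emptyset.
\]
Every neighborhood strictly contained in $N_i$ occurs before position $i$. By induction on $i$, we get $\mu_i=|\{j:N(j)=N_i\}|$ at the first occurrence of a set, and $\mu_i=0$ at later occurrences. Thus the nodes created correspond bijectively to the true nodes, with types given by neighborhoods.

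It remains to check that $N(j)\cap J(N(l))\ne\emptyset$ if and only if $(j,l)\in E$. If $(j,l)\in E$, the intersection contains $l$. If it contains $i$, then $j\in N(i)\subseteq N(l)$. This completes the proof of part (i). \qed

\subsection{Variant for graphs with hubs}\label{app:hubs}

Assume the conditions of part (ii). After reduction, $p\le|E|\le\Lambda$. We construct a list with the two properties required in Appendix~\ref{app:assembly}. Computing the radical of an algebra by traces and splitting its center are classical ideas \cite{friedl1985}. The additional work is to keep errors from accumulating along chains of nested neighborhoods.

\paragraph{Exact construction.} Let $\mathcal L$ be the span of the matrices of the $k$ coordinate forms of $T$. Compute
\begin{align*}
\mathcal B&=\{U:U^T\mathcal L\subseteq\mathcal L\},\\
\mathcal R&=\{U\in\mathcal B:\tr(UU')=0\text{ for all }U'\in\mathcal B\},\\
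\mathcal Z&=\{U\in\mathcal B:UU'-U'U\in\mathcal R\text{ for all }U'\in\mathcal B\}.
\end{align*}
Starting from $W_0=\{0\}$, compute $W_{t+1}=\{x:\mathcal Rx\subseteq W_t\}$ until the whole space is reached. Let $\Pi_t$ be the element of $\mathcal B$ of least Frobenius norm with $\Pi_tP_{W_t}=P_{W_t}$ and $P_{W_t}^\perp\Pi_t=0$. It is a possibly oblique projection onto $W_t$.

Let $U_0$ be the projection onto $\mathcal Z$ of a standard Gaussian matrix. For each $t$, compress $U_0$ to $W_{t+1}\cap W_t^\perp$. For each eigenvalue of the compression, take a unit eigenvector $w$ and add the range of $T((I-\Pi_t)w)$ to the list.

To analyze this, pass to latent coordinates: $x\mapsto Bx$ for vectors, $U\mapsto BUB^{-1}$ for operators, and $Z\mapsto B^{-T}ZB^{-1}$ for forms. Call a maximal set of nodes with equal neighborhoods a \emph{class}. By independence of the signatures, $\mathcal L$ becomes the space of all matrices supported on $E$. Testing the definitions on matrix units gives the following.
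\begin{itemize}
\item $\mathcal B$ becomes $\mathcal A$.
\item $\mathcal R$ becomes the span of the $e_je_i^T$ with $N(j)\subsetneq N(i)$.
\item $\mathcal Z$ becomes the sum of $\mathcal R$ and the diagonal matrices that are constant on classes.
\item $W_t$ becomes the coordinate subspace of a set $V_t$. Here $i\in V_{t+1}$ if and only if every $j$ with $N(j)\subsetneq N(i)$ lies in $V_t$.
\end{itemize}
The sets $V_t$ are unions of classes and increase to $V$ in at most $p$ steps. Each $W_t$ is invariant under $\mathcal B$. The latent coordinate projection shows that $\Pi_t$ exists and has norm $\lesssim1$.

The difference between the diagonal values of two classes is a linear functional on $\mathcal Z$ of norm $\gtrsim1$. At $U_0$, its absolute value is below $\Lambda^{-4}$ times its norm with probability at most $\Lambda^{-4}$. Also $\|U_0\|_F>\Lambda^2$ with probability at most $\Lambda^{-2}$. So with probability at least $1-1/\Lambda$, we have $\|U_0\|\lesssim1$ and all class values differ by $\gtrsim1$. We work on this event.

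The compression of $U_0$ represents its action on $W_{t+1}/W_t$, where $\mathcal R$ acts as zero. It is therefore similar to the diagonal matrix of class values on $V_{t+1}\setminus V_t$, through a matrix of condition number $\lesssim1$. A unit eigenvector has latent coordinates $u+u'$, where $u$ is supported on one class, $|u|\asymp1$, and $u'$ is supported on $V_t$. Every class arises in this way.

Let $j$ belong to that class, and let $x=(I-\Pi_t)w$. The operator $I-\Pi_t$ annihilates $W_t$, lies in $\mathcal B$, and changes no latent coordinate outside $V_t$. Hence $x\in F_{N(j)}$, and $\bar x$ agrees with $u$ on the class. The rows of $S(\bar x)$ outside $N(j)$ vanish. Those in $N(j)$ use disjoint sets of signatures, each with coefficient norm at least $|u|$. So $T(x)$ is tame with range $L_{N(j)}$.

\paragraph{Stability of one step.} The variant carries out this construction from $\hat T$, thresholding every kernel, range and pseudoinverse at $\eta$. The space $\mathcal L$ is the range of a tame map that is known with error at most $\sqrt p\,\eta^{16}$. Each of $\mathcal B$, $\mathcal R$, $\mathcal Z$ and $W_{t+1}$ has the form $\{u\in\mathcal U:\beta(u,\mathcal V)\subseteq\mathcal W\}$ for a bilinear map $\beta$ of norm $\lesssim1$. It is thus the kernel of
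\[
u\mapsto\big(P_{\mathcal U}^\perp u,\ P_{\mathcal W}^\perp\beta(u,P_{\mathcal V}\,\cdot)\big),
\]
which is Lipschitz in the three projections with constant $\lesssim1$.

This map is tame. In latent coordinates, testing on matrix units produces equations that set an entry to zero or set two diagonal entries equal, and these already define the kernel. Returning to the observed coordinates changes all norms and distances by factors $\asymp1$. The same argument applies to the linear system that defines $\Pi_t$. By Lemma~\ref{lem:tame}, each step multiplies the error by a factor $\lesssim1$. In particular, $\mathcal B$, $\mathcal R$, $\mathcal Z$ and $U_0$ are found with error $\lesssim\eta^{16}$.

\paragraph{Resetting the error.} After computing each $\hat W_t$, we correct it as follows. Compute $\hat\Pi_t$ and project it onto $\hat{\mathcal B}$. Replace $\hat W_t$ by the spectral subspace of the result for the eigenvalues in the disc $|\zeta-1|<1/2$.

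Suppose the uncorrected $\hat W_t$ has error at most $\eta^3$. The projected $\hat\Pi_t$ is within $\lesssim\eta^{16}$ of some $U\in\mathcal B$ with $\|U-\Pi_t\|\lesssim\eta^3$. On the boundary of the disc, the resolvent
\[
(\zeta-\Pi_t)^{-1}=\frac{\Pi_t}{\zeta-1}+\frac{I-\Pi_t}{\zeta}
\]
has norm $\lesssim1$, and hence so do the resolvents of $U$ and $\hat\Pi_t$. By contour integration, their spectral projections have rank $\dim W_t$ and differ by $\lesssim\eta^{16}$. The space $W_t$ is invariant under $U$, and $\|(U-I)P_{W_t}\|<1/2$. So the spectral subspace of $U$ is exactly $W_t$.

The corrected error is therefore at most $\Lambda^{C_0}\eta^{16}$, where $C_0$ does not depend on $t$. The next uncorrected error is then at most $\eta^3$, and the induction continues. All $W_t$ and $\Pi_t$ are thus found with error $\lesssim\eta^{16}$.

Finally, by the Bauer--Fike theorem \cite{stewart1990} and continuity of the spectrum, each computed eigenvalue of a compression is within $\lesssim\eta^{16}$ of a class value, and each class value is approximated. The exact compression minus a class value is tame. We obtain $w$ from the thresholded kernel, using the real part of the computed eigenvalue. Lemma~\ref{lem:tame} then gives $w$, $x$ and $L_{N(j)}$ with error $\lesssim\eta^{16}$. All operations have size polynomial in $p$ and $k$. Appendix~\ref{app:assembly} completes the proof of part (ii). \qed

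\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:ident}}

Let $h=f^{-1}\circ\tilde f$. The explanation has log likelihood ratio $\tilde\lambda(\tilde z)=\lambda(h\circ\tilde z)$. Let $z$ be a point at which the signatures are separated. Put $\tilde z=h^{-1}(z)$, and let $H=Dh(\tilde z)$ have columns $u_1,\dots,u_p$. At the constant path $\tilde z$, the chain rule gives
\[
D^2\tilde\lambda(\tilde z)[e_i\phi_a,e_m\phi_b]
=D^2\lambda(z)[u_i\phi_a,u_m\phi_b]+D\lambda(z)\big[\partial_i\partial_mh(\tilde z)\,\phi_a\phi_b\big].
\]
The last term vanishes for $a<b$. Hence
\begin{equation}\label{eq:zero}
S(u_i,u_m)=0\qquad\text{whenever }(i,m)\notin\tilde E.
\end{equation}
Since $\det H\ne0$, we may relabel the sources of the explanation so that $H_{ii}\ne0$ for all $i$.

Call $i$ \emph{light} if its degree in $\tilde E$ is at most $2d$, and \emph{heavy} otherwise. If $i$ is light, then by \eqref{eq:zero} the vectors $S(u_i,u_m)$, $m\in V$, span a space $W$ of dimension at most $2d$. The $u_m$ form a basis, so $S(u_i,e_l)\in W$ for every $l$. By Assumption~\ref{as:sep}(ii), $u_i$ vanishes on $N(l)$ for every $l\notin N_W$. That is, $u_i$ is supported in $J(N_W)$ and is local. Lemma~\ref{lem:local} and \eqref{eq:zero} now show that, for light $i$ and $m$,
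\begin{equation}\label{eq:struct}
(j,l)\in E\ \text{ and }\ H_{ji}H_{lm}\ne0\quad\Longrightarrow\quad(i,m)\in\tilde E.
\end{equation}
In particular, every pair of light nodes that lies in $E$ also lies in $\tilde E$.

Suppose there are $q$ heavy nodes. At most $2dq$ pairs in $E$ involve one of them, while at least $(2d+1)q$ pairs in $\tilde E$ do. Therefore $|\tilde E|\ge|E|+q$. If $q=0$, then $E\subseteq\tilde E$. If $|\tilde E|=|E|$, then $q=0$ and so $\tilde E=E$. This proves (i).

For (ii), suppose $|\tilde E|=|E|$. If $H_{ji}\ne0$ and $l\in N(j)$, then \eqref{eq:struct} with $m=l$ gives $l\in N(i)$. Thus $H\in\mathcal A^\times$. The relabeling may depend on $z$, so we have shown that on a dense set $Dh$ lies in the union of the cosets $\mathcal A^\times\Pi$, where $\Pi$ ranges over permutation matrices. These finitely many cosets are closed in the general linear group, and any two are equal or disjoint. Since $Dh$ is continuous and $\R^p$ is connected, $Dh$ lies in a single coset everywhere. After one relabeling, $Dh$ and its inverse lie in $\mathcal A^\times$.

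Conversely, let $h$ be the linear map $H\in\mathcal A^\times$. Then
\[
D^2\tilde\lambda[e_i\phi,e_m\psi]=\sum_{(j,l)\in E}H_{ji}H_{lm}\,D^2\lambda[e_j\phi,e_l\psi].
\]
A nonzero term requires $l\in N(j)\subseteq N(i)$, and hence $i\in N(l)\subseteq N(m)$. So $\tilde E\subseteq E$, without any separation assumption. Part (i) gives equality. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

We use standard facts about semialgebraic sets \cite{bochnak1998}. Semialgebraic images and closures do not increase dimension. The dimension of a family is at most that of its base plus that of its largest fiber. A set of less than full dimension lies in a proper algebraic set.

For (i), we have $k\ge6d$. Let $\Omega\subset\R^{E}$ be the closure of the set of unit vectors $(u_jv_l)_{(j,l)\in E}/\omega(u,v)$, where $u$ and $v$ have at most $3d$ nonzero entries and $\omega(u,v)\ne0$. We may take $u$ and $v$ to be unit vectors, so $\dim\Omega\le6d-2$. For fixed $w\in\Omega$, the equation $\sum_ew_e\delta_e=0$ has codimension $k$ in the space of signatures. The arrays that satisfy it for some $w\in\Omega$ thus form a set of dimension at most $k|E|-k+6d-2<k|E|$. For every other array, $|\sum_ew_e\delta_e|$ has a positive minimum on the compact set $\Omega$. This is Assumption~\ref{as:sep}(i).

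Next, take distinct nonisolated nodes $l_1,\dots,l_{3d+1}$ and unit vectors $u^i$ supported in $N(l_i)$. If there are too few such nodes, Assumption~\ref{as:sep}(ii) is trivial. Form the $(3d+1)\times k$ matrix with rows $S(u^i,e_{l_i})$. Its rows use disjoint sets of signatures, so it is a surjective linear function of the array. The condition that it has rank at most $2d$ therefore has codimension
\[
(d+1)(k-2d)\ge4d(d+1)>(3d+1)(d-1).
\]
The right side bounds the dimension of the set of choices of the $u^i$. So outside a set of less than full dimension, all these matrices have rank greater than $2d$. By compactness, their Frobenius distance from the matrices of rank at most $2d$ is at least some $\sigma>0$.

Take $\gamma\le\sigma/\sqrt{3d+1}$. If the inequality in Assumption~\ref{as:sep}(ii) failed at $3d+1$ nodes for one $W$, projecting the corresponding rows onto $W$ would contradict this bound. This proves (i).

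For (ii), at most $3d^2$ signatures occur in $S(u,v)$ when $u$ has at most $3d$ nonzero entries, so $|S(u,v)|\ge\sigma\omega(u,v)$. Suppose the inequality in Assumption~\ref{as:sep}(ii) fails at $2d+1$ nodes. The corresponding matrix of $2d+1$ rows uses at most $3d^2$ signatures, in disjoint groups, so its rows are $\sigma$-independent. Yet it is at distance less than $\gamma\sqrt{2d+1}\le\sigma$ from a matrix of rank at most $2d$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Parts (i) and (ii) were proved in Appendix~\ref{app:alg}. For the sampling bound we use \cite[Theorem II.13]{davidson2001}. If $G$ is an $n\times q$ standard Gaussian matrix with $n\ge q$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:DS}
\text{all singular values of }G/\sqrt n\text{ lie in }[1-\epsilon,1+\epsilon],\qquad\epsilon=(\sqrt q+\sqrt{2t})/\sqrt n.
\end{equation}
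Take $q=t=pM$, so that $\epsilon\le\frac52\sqrt{pM/n}\le\frac12$. Applied to the whitened scores, \eqref{eq:DS} gives $\|(\hat\Sigma^X)^{-1}-\Theta^X\|\le6\theta\epsilon$, and likewise for $Y$. Hence $D=(\hat\Sigma^X)^{-1}-(\hat\Sigma^Y)^{-1}-\Gamma^M$ has norm at most $30\theta\sqrt{pM/n}+\nu$. For a unit vector $x$,
\[
\|\hat T(x)-T(x)\|_F^2\le\sum_{a=1}^M|D(x\otimes e_a)|^2\le M\|D\|^2.
\]
Under \eqref{eq:n}, the right side is at most $(\eta^{16}\tau)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

The explanation $\tilde f=f\circ H$ has difference operator $(H^T\otimes I)\Delta(H\otimes I)$. In (i), $\Delta=D\otimes K$ for a symmetric matrix $D$ and a kernel $K$. Choose $H$ orthogonal with $H^TDH$ diagonal. Then $\tilde E$ consists of $\operatorname{rank}D\le|E|$ loops.

In (ii), the kernels $\Delta_{jl}$ of the given neighbors lie in a space of dimension $M^2$. So $\sum_ly_l\Delta_{jl}=0$ for some $y\ne0$ supported on these neighbors. Choose $m$ with $y_m\ne0$, and let $H$ be the identity with column $m$ replaced by $y$. Then $H\in\mathcal A^\times$, so $\tilde E\subseteq E$ by the last paragraph of the proof of Theorem~\ref{thm:ident}. The pair $(j,m)$ lies in $E$ but not in $\tilde E$. \qed

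\subsection{Proof of Proposition~\ref{prop:samples}}

Let the coordinates of $Z^X$ be independent copies of a centered Gaussian process with full support and score precision $(\theta/2)I_M$. The law of $X$ is then the same for all orthogonal $A$. Under the null hypothesis, $\Delta=0$. Under the alternative, the only nonzero blocks are
\[
\Delta_{12}=\Delta_{21}^*=\tau(\phi_1\otimes\phi_2+\phi_4\otimes\phi_3).
\]
The signatures $\delta_{12}$ and $\delta_{21}$ are orthogonal with norm $\tau$, and the scores of $Y$ are sufficient.

Let $q=\lfloor p/2\rfloor$. Draw the first two rows $u,v$ of $B$ with independent entries $\pm q^{-1/2}$ on two fixed disjoint sets of $q$ coordinates, and complete them to an orthogonal matrix. Put $\rho=2\tau/\theta\le1/4$. After rescaling, the scores of $Y$ have covariance $I$ under the null and $I+UgU^T$ under the alternative. Here $U$ has columns $u\otimes e_1$, $v\otimes e_2$, $v\otimes e_3$ and $u\otimes e_4$, and $g$ is a fixed symmetric matrix with $\|g\|\le\rho/(1-\rho)\le2\rho$.

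Take an independent draw $(u',v')$. Let $\alpha=\langle u,u'\rangle$, $\beta=\langle v,v'\rangle$ and $O=\mathrm{diag}(\alpha,\beta,\beta,\alpha)$. A Gaussian integral shows that, for one observation, the null expectation of the product of the two likelihood ratios is
\[
\det(I_4-gOgO)^{-1/2}\le\big(1-4\rho^2\max\{\alpha^2,\beta^2\}\big)^{-2}\le e^{16\rho^2(\alpha^2+\beta^2)}.
\]
The variables $\alpha$ and $\beta$ are independent averages of $q$ random signs, so $\mathbb Ee^{s\alpha^2}\le(1-2s/q)^{-1/2}$ for $0\le s<q/2$. The mixture of alternatives therefore satisfies
\[
1+\chi^2\le(1-32n\rho^2/q)^{-1}\le2,
\]
where we used $q\ge p/3$ and the bound on $n$. Its total variation distance from the null is at most $\frac12\sqrt{\chi^2}\le\frac12$. Every test thus errs with probability at least $1/4$ under the null or under some alternative. \qed

\section{Supporting lemmas}

\begin{Lemma}\label{lem:local}
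Under Assumption~\ref{as:sep}, $|S(u,v)|\ge\gamma\,\omega(u,v)$ for all local vectors $u$ and $v$.
\end{Lemma}
\begin{proof}
Let $u$ and $v$ be supported in $J(N)$ and $J(N')$, with $|N|,|N'|\le3d$. If $(j,l)\in E$ and $u_jv_l\ne0$, then $l\in N(j)\subseteq N$ and $j\in N(l)\subseteq N'$. Setting $u$ to zero outside $N'$ and $v$ to zero outside $N$ therefore changes neither side. Now apply Assumption~\ref{as:sep}(i).
\end{proof}

\begin{Lemma}\label{lem:dist}
In the setting of Appendix~\ref{app:alg}, for all $u$ and $l$,
\begin{equation}\label{eq:row}
|S(u,e_l)|\asymp|u_{N(l)}|\asymp|S(e_l,u)|.
\end{equation}
For all $x$ and all $N\subseteq V$,
\[
\|P_{L_N}^\perp T(x)\|_F\asymp|\bar x_{V\setminus J(N)}|\asymp\dist(x,F_N).
\]
\end{Lemma}
\begin{proof}
Only the at most $d$ entries $u_{N(l)}$ enter \eqref{eq:row}. The lower bounds follow from Assumption~\ref{as:sep}(i), and the upper bounds from the Cauchy--Schwarz inequality. Next, $T(x)=B^TS(\bar x)$ and $\dist(B^Tv,L_N)\asymp|v_{V\setminus N}|$. Applying this to each column gives
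\[
\|P_{L_N}^\perp T(x)\|_F^2\asymp\sum_{l\notin N}|S(\bar x,e_l)|^2\asymp\sum_j\bar x_j^2\,|N(j)\setminus N|.
\]
The last weight is zero on $J(N)$ and lies between $1$ and $d$ elsewhere. The comparison with $\dist(x,F_N)$ holds because $\|B\|,\|B^{-1}\|\lesssim1$.
\end{proof}

\begin{Lemma}\label{lem:tame}
Let $G$ be tame, and suppose $\|\hat G-G\|\le\epsilon\lesssim\eta^2$. Let $G'$ be $\hat G$ with its singular values at most $\eta$ set to zero. Then $G'$ has the same rank as $G$, and its kernel, range and pseudoinverse are within $\lesssim\epsilon$ of those of $G$.
\end{Lemma}
\begin{proof}
Weyl's inequality shows that the ranks agree, that $G'$ is tame, and that $\|G'-G\|\le2\epsilon$. For matrices of equal rank, Wedin's bound \cite{stewart1990} gives $\|G'^+-G^+\|\le2\|G^+\|\|G'^+\|\|G'-G\|$. The projections onto the range and kernel are $GG^+$ and $I-G^+G$.
\end{proof}

\begin{Lemma}\label{lem:bias}
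Let $K^X$ and $K^Y$ be the covariance operators of $X$ and $Y$, and let $P$ project each curve onto the span of $\phi_1,\dots,\phi_M$. Then
\[
\nu\le\theta\,\big\|(K^X)^{1/2}(\Gamma-P\Gamma P)(K^Y)^{1/2}\big\|.
\]
\end{Lemma}
\begin{proof}
The observed likelihood ratio is proportional to $\exp(\langle x,\Gamma x\rangle/2)$. Gaussian integration by parts gives $K^Y-K^X=K^X\Gamma K^Y$. Compress this identity by $P$, and multiply by $\Theta^X$ on the left and $\Theta^Y$ on the right. This gives
\[
\Theta^X-\Theta^Y-\Gamma^M=\Theta^XPK^X(\Gamma-P\Gamma P)K^YP\Theta^Y.
\]
Finally, $\|\Theta^XP(K^X)^{1/2}\|^2=\|\Theta^X\|\le\theta$, and likewise for $Y$.
\end{proof}

\end{document}
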